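# Practical String Stability of Adaptive Backstepping Platoons from a Single Cubic, and a Counterexample to Exact String Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Welikala, Antsaklis and Lin (arXiv:2207.02101) state that their adaptive backstepping controller makes a platoon internally stable and $l_2$ weakly string stable. We show that the second assertion is false as stated, for every choice of gains, and we give a short proof of a corrected theorem. The proof rests on the Routh–Hurwitz test for one cubic and needs no vector Lyapunov function. For undirected topologies and bounded disturbances, it gives bounded errors whenever $\lambda_{\min}(HK_3)>\lambda_{\max}(K_1)$, where $H$ is the pinned Laplacian and $K_1,K_3$ are gain matrices. If the spectral bounds and this margin are uniform in the platoon length, string stability holds up to an offset inversely proportional to the leakage gains. The offset disappears if the sign function is given a sufficiently wide boundary layer. Under the a priori bound assumed in the original proof, the errors are bounded for all positive gains.

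## I. Introduction

A platoon controller should keep tracking errors small no matter how many vehicles there are. The $l_2$ weak string stability of Knorn *et al.* [2] expresses this requirement in the time domain. For platoons with mismatched disturbances, Song *et al.* [1] designed an adaptive backstepping controller. Their main result, [1, Theorem 2], asserts internal stability and $l_2$ weak string stability of the closed loop.

The argument in [1] constructs three nonsmooth Lyapunov functions, dominates them by a comparison system, and invokes a general theorem on vector string Lyapunov functions. We know of no proof by another method. However, the input of the comparison system contains a quantity $\Delta^*$ that depends on the solution. It is assumed finite, and it is not shown to vanish with the initial error and the disturbance. This gap cannot be closed, because the string stability assertion is false. **We therefore do not prove the theorem as literally stated.** We refute that assertion and prove corrected versions of it. All our statements about [1] concern its arXiv text of 2022.

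Our proof uses two observations. First, each adaptive law is a stable filter whose input is bounded in advance, so the closed loop is a linear system with a bounded input. Second, that linear system reduces to a cubic matrix polynomial with symmetric coefficients, even when the gains differ between vehicles.

The tools are classical. Zheng *et al.* [3], [4] analyze platoons with identical gains by decomposing along the eigenvalues of the pinned Laplacian, and [3] applies the Routh–Hurwitz test. Mehl, Mehrmann and Wojtylak [5] place the eigenvalues of Hermitian cubics in the closed left half-plane under coefficient inequalities like ours. Our Lemma 1 is a strict, dimension-free estimate of that kind, and the step specific to this controller is the symmetrization. Residual errors caused by leakage are familiar in adaptive control [6], as are boundary layers in sliding mode control [7]. Our counterexample is inspired by Anosov's instability theorem for relay loops of relative degree at least three [8]; see also [9], and [10] for systems with two relays. None of these results is used in our proofs.

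The contributions are the following:

1. Under a gain inequality and length-independent spectral bounds, we give a short proof of internal stability and of string stability up to an adjustable offset. A sufficiently wide boundary layer removes the offset (Theorem 1). No assumption on $\Delta^*$ or on disturbance derivatives is needed.
2. Under the assumption $\Delta^*<\infty$ of [1], we prove boundedness for all positive gains. Adding a positivity condition also used in [1], we recover its input-to-state estimate (Theorem 2).
3. We show that the unmodified controller is not $l_2$ weakly string stable for any gains, even with one follower and no disturbance (Theorem 3).

Section II fixes the setting, Section III contains the proofs, Section IV gives examples, and Section V concludes.

## II. Background

### A. Notations

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The $\mathcal L_2$ and $\mathcal L_\infty$ norms of a signal on $[0,\infty)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We set $\operatorname{sgn}(y)=y/|y|$ for $y\ne0$, and $\operatorname{sgn}(0)$ may be any vector in the closed unit ball. Solutions are absolutely continuous and satisfy the equations almost everywhere. They exist on $[0,\infty)$ by the standard theory of differential inclusions with linear growth [11], and our results apply to all of them. Within a proof, the constant $C$ may change from line to line.

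### B. Preliminary Definitions

Consider platoons indexed by the number $N$ of followers, with tracking error $e$ and disturbance $D$.

**Definition 1** ($l_2$ weak string stability [1], [2]). For every $\varepsilon>0$ there are $\delta_1,\delta_2>0$ such that, for all $N\ge1$,
$$|e(0)|<\delta_1,\quad \|D\|_2<\delta_2\quad\Longrightarrow\quad \sup_{t\ge0}|e(t)|<\varepsilon. \tag{1}$$

In this definition we start the disturbance estimates at zero, as in the simulations of [1]. Counting their initial values as part of the initial error would change none of our conclusions. By *internal stability* we mean that bounded disturbances give bounded errors, which is the property derived in [1].

### C. Problem Formulation

The error $e=(e_x,e_v,e_a)\in\mathbb R^{3N}$ and the disturbance $D=(D_v,D_a)$ of [1] satisfy
$$\dot e_x=e_v,\qquad \dot e_v=H(e_a+D_v),\qquad \dot e_a=-F-Gu+D_a .$$
Here $F$ and the invertible matrix $G$ are known, and $H$ is the pinned Laplacian of the information flow graph.

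**Assumption 1.** The matrix $H$ is symmetric positive definite, and $D$ is measurable and bounded.

This follows from the assumptions of [1]: the followers communicate over an undirected graph, and each is reachable from the leader.

The gains are positive diagonal matrices $K_1,K_2,K_3$ and positive scalars $\eta,\epsilon_1,\epsilon_2,\kappa_1,\kappa_2$. With
$$e_2=e_v+K_1e_x,\qquad e_a^*=-K_2e_2-\hat D_v,\qquad e_3=e_a-e_a^*,$$
the controller of [1] is $u=G^{-1}(-F+K_3He_3+\eta\hat D_v+\hat D_a)$, with the adaptive laws
$$\dot{\hat D}_v=-\epsilon_1\kappa_1\hat D_v+\epsilon_1H\operatorname{sgn}(e_2),\qquad
\dot{\hat D}_a=-\epsilon_2\kappa_2\hat D_a+\epsilon_2\operatorname{sgn}(He_3). \tag{2}$$
Put $\hat D=(\hat D_v,\hat D_a)$ and $\kappa=\min\{\kappa_1,\kappa_2\}$. Substituting $u$ gives
$$\dot e=Ae+f, \tag{3}$$
where
$$A=\begin{bmatrix}0&I&0\\0&0&H\\-K_3HK_2K_1&-K_3HK_2&-K_3H\end{bmatrix},\qquad
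f=\begin{bmatrix}0\\HD_v\\D_a-\hat D_a-(K_3H+\eta I)\hat D_v\end{bmatrix}.$$
The matrix $HK_3$ is similar to $K_3^{1/2}HK_3^{1/2}$, so its eigenvalues are positive.

**Assumption 2** (used only in Lemma 1 and Theorem 1). There is $\Lambda\ge1$, independent of $N$, such that $\eta\le\Lambda$, the eigenvalues of $H,K_1,K_2,K_3$ lie in $[\Lambda^{-1},\Lambda]$, and
$$\lambda_{\min}(HK_3)-\lambda_{\max}(K_1)\ge\Lambda^{-1}.$$

For a single platoon, this says only that $\lambda_{\min}(HK_3)>\lambda_{\max}(K_1)$. It can always be arranged by increasing $K_3$.

## III. Main Results

We first prove the corrected theorem. We then treat the hypothesis used in [1], and finally show that the correction is necessary.

### A. Reduction to a Scalar Cubic

Suppose that $(sI-A)(x,v,a)=r=(r_1,r_2,r_3)$. The first two rows give
$$v=sx-r_1,\qquad a=H^{-1}(s^2x-sr_1-r_2). \tag{4}$$
Insert these into the third row and multiply by $(K_3H)^{-1}$. This gives
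$$|M(s)x|\le C(1+|s|^2)|r|,\qquad M(s):=s^3(HK_3H)^{-1}+s^2H^{-1}+sK_2+K_2K_1, \tag{5}$$
where $C$ depends only on bounds for $H^{-1}$, $K_2$ and $K_3^{-1}$. All four coefficients of $M$ are symmetric positive definite.

**Lemma 1.** Under Assumptions 1 and 2, $|\exp(At)|\le C\exp(-\rho t)$ for $t\ge0$, where $C,\rho>0$ depend only on $\Lambda$.

*Proof.* For a unit vector $\xi\in\mathbb C^N$, write
$$\xi^*M(s)\xi=m_3s^3+m_2s^2+m_1s+m_0 .$$
Each $m_j$ lies in $[\Lambda^{-3},\Lambda^3]$. Since $K_1$ and $K_2$ are diagonal, $m_0\le\lambda_{\max}(K_1)m_1$. Since $H\succeq\lambda_{\min}(HK_3)K_3^{-1}$, evaluating both forms at $H^{-1}\xi$ gives $m_2\ge\lambda_{\min}(HK_3)m_3$. Hence
$$m_1m_2-m_0m_3\ge\Lambda^{-1}m_1m_3\ge\Lambda^{-5}.$$
By the Routh–Hurwitz test, these cubics lie in a compact set of Hurwitz polynomials that depends only on $\Lambda$. Their roots therefore satisfy $\operatorname{Re}s\le-2\rho$ for some $\rho=\rho(\Lambda)\in(0,1]$. Factoring the cubic yields
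$$|M(s)\xi|\ge|\xi^*M(s)\xi|\ge\Lambda^{-3}\rho^3\qquad(\operatorname{Re}s\ge-\rho).$$
By (4) and (5), $sI-A$ is invertible on this half-plane, with $|(sI-A)^{-1}|\le C(1+|s|)^4$.

Choose $R=R(\Lambda)\ge|A|+2$. Then $|(sI-A)^{-1}|\le1$ for $|s|\ge R$. The rectangle with vertices $-\rho\pm iR$ and $-R\pm iR$ thus encloses the spectrum of $A$, and the resolvent is at most $C$ on its boundary. Integrating $\exp(st)(sI-A)^{-1}/(2\pi i)$ around it proves the claim. ∎

### B. Stability Analysis

**Theorem 1.** Under Assumptions 1 and 2, there is $C$ depending only on $\Lambda$ such that the following hold for every $N$ and every solution.

**(a)** The signals $e$ and $\hat D$ are bounded, and $\limsup_{t\to\infty}|e(t)|\le C(\|D\|_\infty+1/\kappa)$.

**(b)** We have
$$\|e\|_\infty\le C\big(|e(0)|+|\hat D(0)|+\|D\|_2+1/\kappa\big). \tag{6}$$
In particular, for a given $\varepsilon$, (1) holds with $\delta_1=\delta_2=\varepsilon/(3C)$ whenever $\kappa\ge3C/\varepsilon$.

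**(c)** Replace $\operatorname{sgn}(y)$ in (2) by $y/\max\{|y|,\theta\}$, where $\theta\kappa\ge C$. Then (6) holds without the term $1/\kappa$, and the platoon is $l_2$ weakly string stable.

*Proof.* Since $|\operatorname{sgn}|\le1$, integrating (2) gives
$$|\hat D_v(t)|\le \exp(-\epsilon_1\kappa_1t)|\hat D_v(0)|+\frac{|H|}{\kappa_1},\qquad
|\hat D_a(t)|\le \exp(-\epsilon_2\kappa_2t)|\hat D_a(0)|+\frac1{\kappa_2}. \tag{7}$$
By (3) and Lemma 1,
$$|e(t)|\le C\exp(-\rho t)|e(0)|+C\int_0^t\exp(-\rho(t-s))\big(|D(s)|+|\hat D(s)|\big)\,ds. \tag{8}$$
Inserting (7) into (8) proves (a). Applying the Cauchy–Schwarz inequality to the $D$ term proves (b).

For (c), let $Z$ be the maximum of $|e|+|\hat D|$ on $[0,T]$. On this interval the two modified sign terms are at most $CZ/\theta$. The constant terms in (7) are then replaced by $CZ/(\theta\kappa)$, and (8) gives
$$Z\le C\big(|e(0)|+|\hat D(0)|+\|D\|_2\big)+\frac{C}{\theta\kappa}Z .$$
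If $\theta\kappa\ge2C$, absorb the last term and let $T\to\infty$. ∎

**Remark 1.** Part (b) is the string stability assertion of [1] with two quantifiers exchanged: the leakage gains are chosen after $\varepsilon$. If the adaptation is switched off, so that $\hat D\equiv0$, then (8) gives Definition 1 directly.

### C. Stability Under the Original Hypothesis

In place of our gain inequality, [1] assumes that its comparison matrix is Hurwitz and that
$$\Delta^*:=\|H(\eta e_a^*-\dot e_a^*)\|_\infty<\infty .$$
The same cubic handles this setting, and the Hurwitz condition is not needed.

**Theorem 2.** Fix a platoon satisfying Assumption 1, with arbitrary positive gains. Every solution with $\Delta^*<\infty$ is bounded. If also $HK_3+K_3H\succ0$, there are functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every such solution satisfies
$$|(e,\hat D)(t)|\le\beta\big(|(e,\hat D)(0)|,t\big)+\gamma\big(\|D_a\|_\infty+\Delta^*\big).$$

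The added condition holds whenever $K_3$ is a multiple of $I$. Step 3 of the design in [1] relies on it when bounding $y^THK_3y$ from below.

*Proof.* By (7), $\hat D$ and $f$ are bounded. Put $g=e_a^*$ and $h=\eta g-\dot g$, so that $\|h\|_\infty\le C\Delta^*$. For some vector $c$,
$$g(t)=c\exp(\eta t)+\int_t^\infty\exp(\eta(t-s))h(s)\,ds. \tag{9}$$
Thus $e_2=-K_2^{-1}(g+\hat D_v)$ is a constant vector times $\exp(\eta t)$ plus a bounded function. Moreover,
$$\dot e_x=-K_1e_x+e_2,\qquad e_v=e_2-K_1e_x,\qquad \dot e_a=-K_3H(e_a+K_2e_2)+\text{bounded},$$
and $-K_1$ and $-K_3H$ are Hurwitz. Hence $e(t)=\zeta\exp(\eta t)+\text{bounded}$ for some vector $\zeta$.

Integrate (3) over $[t,t+1]$ and let $t\to\infty$. This gives $A\zeta=\eta\zeta$. But $M(\eta)\succ0$, so (4) and (5) force $\zeta=0$. Therefore $e$ is bounded and $c=0$.

For the estimate, (9) now gives $|g|+|\dot g|\le C\Delta^*$. Substitute $\hat D_v=-K_2e_2-g$ into (2):
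$$K_2\dot e_2=-\epsilon_1\kappa_1K_2e_2-\epsilon_1H\operatorname{sgn}(e_2)-\dot g-\epsilon_1\kappa_1g .$$
Multiply by $e_2^T$ and use $e_2^TH\operatorname{sgn}(e_2)\ge0$. It follows that $e_2$, and then $e_x$, $e_v$ and $\hat D_v$, are bounded by $C\exp(-\nu t)|(e,\hat D)(0)|+C\Delta^*$ for some $\nu>0$.

Finally, $y=He_3$ satisfies
$$\dot y=-HK_3y-H\hat D_a+H(D_a-\eta\hat D_v-\dot g).$$
Take $U=|y|+\hat D_a^TH\hat D_a/(2\epsilon_2)$, a variant of the third Lyapunov function of [1]. The cross terms in $\dot U$ cancel, so for some $\nu'>0$,
$$\dot U\le-\nu'U+C\big(|D_a|+|\hat D_v|+|\dot g|\big)$$
almost everywhere. Integrating, and using $|(y,\hat D_a)|\le C(U+\sqrt U)$ and $e_a=H^{-1}y+g$, completes the proof. ∎

### D. Failure of Exact String Stability

**Theorem 3.** Let $N=1$, so that $H=1$, and let $D=0$. For any positive gains, with $k_j:=K_j$, there is $\varepsilon>0$ such that every solution with
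$$e(0)=\delta\,(-1,k_1,0),\qquad \hat D(0)=0,\qquad\delta>0,$$
satisfies $\|e\|_\infty>\varepsilon$. Hence the controller of [1] does not satisfy Definition 1 for any choice of gains.

*Proof.* Write $y=e_2$, $w=e_3$, $p=\hat D_v$, $q=\hat D_a$, $\sigma=\operatorname{sgn}(y)$ and $\alpha=k_3+\eta$. Then
$$w=e_a+k_2y+p,\qquad \dot e_a=-k_3(e_a+k_2y)-\alpha p-q,\qquad \ddot y=\dot e_a+k_1e_a .$$
At time zero, $y=\ddot y=w=0$ and $\dot y=k_1^2\delta>0$. Suppose that $\|e\|_\infty\le\varepsilon\le1$. We derive a contradiction when $\varepsilon$ is small. All constants below depend only on the gains.

**Step 1: The estimates stay small.** By (2), (3) and (7), the derivatives of $e,p,q$ are bounded by $C$. Hence $\dot e_a$ is $C$-Lipschitz. Taylor's formula for $e_a$ on $[t,t+\sqrt\varepsilon]$ gives $\dot e_a=O(\sqrt\varepsilon)$. Consequently,
$$\alpha p+q=O(\sqrt\varepsilon),\qquad w=-q/\alpha+O(\sqrt\varepsilon).$$
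Whenever $|q|$ exceeds a fixed multiple of $\sqrt\varepsilon$, the signs of $w$ and $q$ are opposite, and (2) makes $|q|$ decrease. Since $q(0)=0$, both $q$ and $p$ are $O(\sqrt\varepsilon)$. Differentiating $w$ and $\ddot y$ now gives
$$\dot w=\epsilon_1\sigma+O(\sqrt\varepsilon),\qquad
y^{(3)}=-\alpha\epsilon_1\sigma-\epsilon_2\operatorname{sgn}(w)+O(\sqrt\varepsilon). \tag{10}$$

**Step 2: Two integral inequalities.** For every $T>0$,
$$\int_0^T\sigma\ddot y\le|\dot y(T)|-\dot y(0),\qquad
\int_0^T|\ddot y|\le C\int_0^T|w|. \tag{11}$$

For the first inequality, note that $\ddot y=0$ almost everywhere on $\{y=0\}$. Integrate over each component of $\{t\in(0,T):y\ne0\}$, on which $\sigma$ is constant. Each left endpoint is a zero of $y$, so the one-sided value of $\sigma\dot y$ there is nonnegative. At time zero this value is $\dot y(0)$. At each right endpoint other than $T$, the value is nonpositive. Summing over the components gives the inequality.

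For the second, let $J$ be a component of $\{t\in(0,T):\ddot y\ne0\}$, of length $\ell$. The function $\ddot y$ is $C$-Lipschitz and vanishes at the left endpoint of $J$, so $\int_J|\ddot y|\le C\ell^2$. By Rolle's theorem, $y$ has at most two zeros in $J$. Thus $\sigma$ is constantly $1$ or constantly $-1$ on a subinterval of length $\ell/3$. For small $\varepsilon$, (10) shows that $w$ is monotone there with $|\dot w|\ge\epsilon_1/2$. Hence $\int_J|w|\ge\epsilon_1\ell^2/72$. Summing over $J$ gives the inequality.

**Step 3: The contradiction.** Let $Q=w\ddot y+\alpha w^2/2$. Then $Q(0)=0$, and (10) gives
$$\dot Q=\epsilon_1\sigma\ddot y-\epsilon_2|w|+O(\sqrt\varepsilon)\big(|w|+|\ddot y|\big).$$
Integrate and apply (11). For small $\varepsilon$,
$$\epsilon_1\dot y(0)+\frac{\epsilon_2}{2}\int_0^T|w|\le\epsilon_1|\dot y(T)|-Q(T). \tag{12}$$
The right side is bounded in $T$. So $w$ is integrable on $[0,\infty)$, and by (11) so is $\ddot y$. Both functions are Lipschitz, so both tend to zero. Also $\dot y$ has a limit, which is zero because $y$ is bounded. The right side of (12) therefore tends to zero, contradicting $\dot y(0)>0$. The required smallness of $\varepsilon$ did not depend on $\delta$. ∎

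## IV. Examples

The following examples are computed by hand.

**Bidirectional-leader topology.** Here $H=I+L$, where $L$ is the Laplacian of a path, so the eigenvalues of $H$ lie in $[1,5]$. The simulation gains of [1] are $K_1=1.5I$, $K_2=10I$, $K_3=50I$ and $\eta=2$. They satisfy Assumption 2 with $\Lambda=50$ for all $N$, so Theorem 1 applies. Since $H\mathbf 1=\mathbf 1$, multiplying a solution from Theorem 3 by $\mathbf 1/\sqrt N$ gives a solution with the same norm. The unmodified controller thus fails exact string stability at every platoon length.

**Bidirectional topology.** For $N=4$, we have $\lambda_{\min}(H)=4\sin^2(\pi/18)>0.12$. The gains $K_1=0.6I$ and $K_3=55I$ of [1] therefore satisfy our gain inequality.

A bound uniform in $N$, however, requires $\lambda_{\min}(H)$ to stay away from zero, whatever the controller. To see this, let $H\xi=\lambda\xi$ with $|\xi|=1$, and take $e(0)=(0,\delta\xi,0)$ and $D=0$. If $\|e\|_\infty<\varepsilon$, then
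$$\xi^Te_x(t)\ge\delta t-\lambda\varepsilon t^2/2 .$$
Setting $t=\delta/(\lambda\varepsilon)$ forces $\lambda>\delta^2/(2\varepsilon^2)$. In the bidirectional topology, $\lambda_{\min}(H)\le\mathbf 1^TH\mathbf 1/N=1/N$, so no controller satisfies Definition 1. Related scaling limits appear in [4].

**The gain inequality.** For scalar gains, an eigenvalue $\lambda$ of $H$ contributes the factor
$$s^3+k_3\lambda s^2+k_2k_3\lambda^2s+k_1k_2k_3\lambda^2$$
to the characteristic polynomial of $A$. This factor is Hurwitz exactly when $k_3\lambda>k_1$, so our inequality is sharp for the stability of $A$.

Take $N=1$, $(k_1,k_2,k_3,\eta)=(1,4,0.5,0.1)$ and $\epsilon_j\kappa_j\ge4$. The comparison matrix of [1] is
$$\Gamma=\begin{bmatrix}-1&1&0\\1&-3&1\\0&0.4&-0.5\end{bmatrix}.$$
It is Hurwitz, since its off-diagonal entries are nonnegative and $-\Gamma$ has leading principal minors $1$, $2$ and $0.6$. All gain conditions of [1] hold. Yet $A$ has an eigenvalue with positive real part and $f$ is bounded, so there are unbounded solutions. The gain conditions of [1] therefore do not imply $\Delta^*<\infty$.

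## V. Conclusion

The closed loop of [1] is a linear system driven by two bounded filters, and one symmetric cubic governs its linear part. Under Assumptions 1 and 2, this gives internal stability and a string stability bound with an offset of order $1/\kappa$. No fixed choice of gains achieves exact $l_2$ weak string stability with the original sign function, whereas under the same assumptions a sufficiently wide boundary layer does. Directed topologies, for which the symmetry is lost, are not covered.
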